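\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\blk}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Circulant $n$-Block Broadcast Schedules for $k$ Ports and any
  $p>k$ Processors, within Seven Rounds of Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Tr\"aff showed that $p$ one-ported processors can broadcast $n$
  blocks in the optimal number of rounds while all following the same
  circulant graph pattern, with schedules that each processor computes
  on its own. We extend this theorem to processors with $k$ ports, at
  the price of a constant number of rounds. For every $k\geq 2$, $p>k$
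  and $n$, we construct a circulant schedule with at most
  $\ceiling{n/k}+\ceiling{\log_{k+1}p}+6$ rounds. This is at most seven
  more than the lower bound for unrestricted schedules. Each processor
  computes its send and receive schedules without communication in
  $O(k\log_{k+1}p)$ time steps, which is linear in their size. Some
  loss is unavoidable: for every $k\geq 3$ there are infinitely many
  $p$ for which no circulant schedule for $k$ blocks is round-optimal.
  Since the pattern does not depend on the root, the schedules also
  solve the irregular allgather problem. For divisible data of total
  size $m$ and linear communication costs, the time is
  $\beta m/k+2\sqrt{c\alpha\beta m/k}+(c+1)\alpha$, where
  $c=\ceiling{\log_{k+1}p}+6$.
\end{abstract}

\section{Introduction}

Consider $p$ fully connected processors, one of which, the
\emph{root}, holds $n$ indivisible blocks that all the others must
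obtain. Communication proceeds in rounds and is \emph{$k$-ported}: in
one round a processor may send one block to each of $k$ processors,
and also receive one block from each of $k$ processors. We assume
$p>k$. After $\ceiling{n/k}-1$ rounds some block has not yet left the
root, and a round multiplies the number of its holders by at most
$k+1$. Every schedule therefore has at least
\begin{equation}
  \label{eq:lower}
  \ceiling{n/k}-1+\ceiling{\log_{k+1}p}
\end{equation}
rounds. We call a schedule \emph{circulant} if each round has a set of
$k$ \emph{skips} such that every processor $r$ sends only to the
processors $(r+s)\bmod p$ with $s$ in this set. Such a pattern looks
the same from every processor. Broadcasts from all $p$ roots can then
share their messages, which solves the irregular allgather problem
(\textsf{MPI\_Allgatherv}).

For $k=1$, the bound~\eqref{eq:lower} is attained on
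hypercubes~\cite{JohnssonHo89}, and for all $p$ by several
constructions~\cite{BarNoyKipnisSchieber00,Jia09}. Tr\"aff and
Ripke~\cite{TraffRipke08} attained it with a circulant schedule. The
main theorem of Tr\"aff~\cite{Traff22} is that each processor can
compute its part of such a schedule in $O(\log^3p)$ time steps. He
later reduced this to $O(\log p)$, the size of the
output~\cite{Traff24}. These theorems are our starting point, and they
concern one port only. If $k$ ports may be directed at the same
neighbor, one can run these schedules on bundles of $k$ blocks in
$\ceiling{n/k}-1+\ceiling{\log_2p}$ rounds. The logarithmic term is
then too large by a factor of about $\log_2(k+1)$. For general $k$,
Bar-Noy and Ho~\cite{BarNoyHo99} broadcast within one round of the
optimum, with no symmetry required of the pattern. Bruck et
al.~\cite{Bruck97} use $k$-ported circulant patterns for the regular
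allgather problem, in which all contributions have the same size and no
pipelining is needed. We know of no earlier circulant schedule that
comes within an additive constant of~\eqref{eq:lower} for all $p$ and
$n$, for any $k\geq 2$.

This paper removes the restriction to one port, and keeps both the
circulant pattern and the local computation in time linear in the
output. For all $k\geq 2$ and $p>k$, our schedules
exceed~\eqref{eq:lower} by at most seven rounds
(Theorem~\ref{thm:main}). They yield an irregular allgather algorithm
(Theorem~\ref{thm:allgather}) and circulant schedules for one-ported
networks with message latency (Theorem~\ref{thm:postal}). Unlike the
one-ported schedules, ours are not exactly round-optimal. For $k\geq 3$
this cannot be repaired: the literal $k$-ported version of Tr\"aff's
theorem is false (Theorem~\ref{thm:gap}).

Phases, baseblocks and padding with dummy blocks are taken
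from~\cite{TraffRipke08,Traff22}. Our forwarding rule for the low
digits is the mixed-radix form of the familiar rule for powers of
two~\cite{JohnssonHo89,Traff22}, and skips of the form $i(k+1)^j$
appear in~\cite{Bruck97}. Two difficulties remain. First, for general
$p$ one digit has a radix smaller than $k+1$. Leaving its spare ports
idle would lose time in every phase, so we use them for additional
skips of the leading digit. Second, the digit structure breaks on the
edges that wrap around the root. We use these edges for slightly older
blocks, which their senders are known to have.

\section{The Schedule Computation}
\label{sec:schedule}

Let $k\geq 2$, $K=k+1$ and $q=\ceiling{\log_Kp}$. The processors have
ranks $0,\ldots,p-1$, and the root has rank $0$. Arithmetic on ranks
and block indices takes unit time. We assume $p>3k$ for now; the easy
range $k<p\leq 3k$ is treated in Section~\ref{sec:bcast}. We first
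construct a periodic schedule for an endless stream of blocks, and
afterwards cut it down to $n$ blocks.

Ranks will be written with a lowest digit of radix $g$, then $d$ digits
of radix $K$, and a leading digit for which there are $u$ skips.

\begin{lemma}
  \label{lem:parameters}
  In $O(k+q)$ steps one can find $d\geq 0$ and $g\in\{1,\ldots,K\}$
  such that, with $u=3k+1-g$ and $L=gK^d$,
  \[
    d+2\leq q,\qquad (u+1)L\leq p\leq 2uL,\qquad\text{and}\qquad
    \floor{(p-1)/L}\leq 3u/2\ \text{ if } g\geq 2 .
  \]
\end{lemma}
\begin{proof}
  Put $\theta(d,g)=g(3k+2-g)K^d=(u+1)L$. These numbers increase in the
  lexicographic order of $(d,g)$, starting from $3k+1$. Choose the last
  one that is at most $p$. Then $p\geq(3k+1)K^d>K^{d+1}$, so
  $q\geq d+2$. If $g<K$, then $p<\theta(d,g+1)=(1+1/g)uL$. If $g=K$,
  then $u=2k$ and $p<\theta(d+1,1)=(3k+1)L$. The upper bounds follow in
  both cases. To find the pair, determine first $d$ and then $g$ by
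  linear search.
\end{proof}

\emph{Cell} $z$ consists of the processors $r$ with $\floor{r/L}=z$. By
the lemma, cells $0,\ldots,u$ are complete, and no cell has an index
above $2u-1$. The skips $L,2L,\ldots,uL$ lead from cell to cell. We
spread them over three rounds. When $g\geq 2$, the third round is
shared with the lowest digit of the next phase, and comes too late for
blocks that must be forwarded in that round. The following partition
lets us reach all cells in time.

\begin{lemma}
  \label{lem:partition}
  There is a partition of $\{1,\ldots,u\}$ into $T_1,T_2,T_3$ of sizes
  $k,k,K-g$ with the following properties, where $D=T_3$ if $g\geq 2$
  and $D=\emptyset$ if $g=1$.
  \begin{enumerate}
  \item[(a)] $1\in T_1$, and $z-1\in T_2$ for every $z\in D$.
  \item[(b)] Every cell index $z>u$ is a sum $a+a'$ with
    $a,a'\in\{1,\ldots,u\}\setminus D$, where $a$ lies in an earlier
    part than $a'$.
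  \end{enumerate}
  The part of a given index, and $a$ for a given $z$, can be found in
  $O(1)$ steps.
\end{lemma}
\begin{proof}
  For (b), write $z=u+i$. There are three cases, and in each of them
  (a) can be read off from the definition.

  If $g=1$, then $u=3k$ and $i<u$. Let $T_j$ contain the indices
  congruent to $j$ modulo $3$. Take $(a,a')=(i,u)$ if $3\nmid i$, and
  $(a,a')=(i+1,u-1)$ otherwise.

  If $g\geq 2$ and $k=2$, then $u\in\{4,5\}$ and $i\leq 2$. Let
  $T_1=\{1,2\}$ and $T_2=\{3,u\}$, let $T_3$ be the rest, and take
  $(a,a')=(i,u)$.

  If $g\geq 2$ and $k\geq 3$, put $e=K-g<k$, so that $u=2k+e$ and
  $i\leq k+e/2$. Let
  \[
    T_3=\{3,5,\ldots,2e+1\},\quad
    T_2=\{2,\ldots,k+e+1\}\setminus T_3,\quad
    T_1=\{1\}\cup\{k+e+2,\ldots,u\}.
  \]
  Both $u$ and $u-1$ are in $T_1$. If $i\in T_2$, take $(a,a')=(u,i)$.
  Otherwise $i=1$ or $i\in T_3$, so $i+1\in T_2$, and we take
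  $(a,a')=(u-1,i+1)$.
\end{proof}

For $z\in D$, we call cell $z$ and the skip $zL$ \emph{late}. By (a), a
late cell has index at least $3$, and no two consecutive cells are
late. The \emph{parent} of cell $z\geq 1$ is
\[
  \pi(z)=\begin{cases}
    0 & \text{if $z\leq u$ and $z\notin D$,}\\
    1 & \text{if $z\in D$,}\\
    a & \text{if $z>u$, with $a$ as in (b).}
  \end{cases}
\]
Thus $z-\pi(z)$ always belongs to $\{1,\ldots,u\}\setminus D$. If
$\pi(z)\neq 0$, then $\pi(z)$ belongs to this set as well, and lies in
an earlier part than $z-\pi(z)$.

We can now define the pattern. Let $L_0=1$ and $L_j=gK^{j-1}$ for
$1\leq j\leq d+1$, so that $L_{d+1}=L$. Let $Q=d+3\leq q+1$. A
\emph{phase} has the following \emph{steps} $0,\ldots,Q$.
\begin{itemize}
\item Step $j$, $0\leq j\leq d$, uses the \emph{level-$j$ skips}: the
  multiples $s$ of $L_j$ with $L_j\leq s<L_{j+1}$.
\item Step $d+a$, $a=1,2,3$, uses the \emph{top skips} $iL$ with
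  $i\in T_a$.
\end{itemize}
Step $j$ of phase $\varphi\in\mathbb{Z}$ takes place in round
$\varphi Q+j$. Step $Q$ of one phase thus shares a round with step $0$
of the next, and the two have $(K-g)+(g-1)=k$ skips together. Every
other step has $k$ skips. In total there are $kQ$ skips, all different
and all smaller than $p$.

The blocks of the stream are named $\blk{\varphi}{s}$, where $\varphi$
is an integer and $s$ is a skip, called the \emph{type} of the block.
The root sends $\blk{\varphi}{s}$ along skip $s$. It does so in phase
$\varphi$, or already in phase $\varphi-1$ if $s$ is late.

Each processor $r>0$ has a \emph{baseblock} $\blk{\varphi}{b(r)}$ for
every $\varphi$, and receives it along a skip $\sigma(r)$. Let $r$ be
in cell $z$. We define
\begin{align*}
  b(r)&=\begin{cases}
    r\bmod L_{j+1} & \text{if $L\nmid r$, where $j$ is largest with $L_j\mid r$,}\\
    zL & \text{if $r=zL$ and $z\leq u$,}\\
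    \pi(z)L & \text{if $r=zL$ and $z>u$,}
  \end{cases}\\
  \sigma(r)&=\begin{cases}
    \text{the largest skip $s\leq r$} & \text{if $r<L$,}\\
    r & \text{if $r$ is a top skip,}\\
    (z-\pi(z))L & \text{otherwise.}
  \end{cases}
\end{align*}
When $L\nmid r$, the type $b(r)$ is the lowest nonzero term in the
mixed-radix expansion of $r$, and depends only on $r\bmod L$. For a
level-$j$ skip $s$,
\begin{equation}
  \label{eq:tree}
  s=\sigma(r)\quad\Longleftrightarrow\quad 0\leq r-s<L_j .
\end{equation}
We write $[x]_j=L_j\floor{x/L_j}$ for $x$ with its digits below level
$j$ cleared.

Algorithm~\ref{alg:recv} gives the receive schedule. The send schedule
is defined by it: along skip $s$, processor $x$ sends the block that
$(x+s)\bmod p$ expects, and nothing is sent to the root. The port
limits are therefore respected. The root is the sender exactly when
$r=s$. In that case $\sigma(r)=b(r)=s$, so Rule~1 agrees with what was
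said about the root above.

\begin{algorithm}[t]
  \caption{The block that processor $r$, $0<r<p$, receives along skip
    $s$ in phase $\varphi$.}
  \label{alg:recv}
  \begin{algorithmic}[1]
    \Function{recvblock}{$r,s,\varphi$}
    \State $z\gets\floor{r/L}$
    \If{$s=\sigma(r)$} \Comment Rule 1: baseblock
      \State \textbf{if} $r$ is a late skip \textbf{then return} $\blk{\varphi+1}{r}$
      \State \Return $\blk{\varphi}{b(r)}$
    \ElsIf{$s$ is a level-$j$ skip and $s\leq r$} \Comment Rule 2
      \State \Return $\blk{\varphi-1}{b([r-s]_j)}$
    \ElsIf{$s=iL_j$ is a level-$j$ skip and $s>r$} \Comment Rule 3: wrap-around
      \State \textbf{if} $j\geq 1$ and $r<iL_{j-1}<L_j$ \textbf{then return} $\blk{\varphi-1}{iL_{j-1}}$
      \State \Return $\blk{\varphi-2}{iL_d}$
    \ElsIf{$s\leq r$} \Comment Rule 4: top skip
      \State $y\gets z-s/L$ \Comment Cell of the sender
      \State \textbf{if} $y=0$ \textbf{then return} $\blk{\varphi-3}{L}$
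      \State \textbf{if} $y\leq u$ \textbf{then return} $\blk{\varphi-1}{yL}$
      \State \Return $\blk{\varphi-2}{(y-u)L}$
    \Else \Comment Rule 5: top skip, wrap-around
      \State $c\gets u+z+1-s/L$
      \State \textbf{if} $z=0$, $c\leq 2$ and $r+p-uL$ is in a late cell \textbf{then} $c\gets 3-c$ \label{line:swap}
      \State \Return $\blk{\varphi-2}{cL}$
    \EndIf
    \EndFunction
  \end{algorithmic}
\end{algorithm}

A transmission is \emph{valid} if its sender is the root or has
obtained the block by a valid transmission in an earlier round. In the
next four lemmas we fix $\varphi$ and follow the blocks
$\blk{\varphi}{\cdot}$. We show that all their transmissions are valid
and that they reach all processors.

\begin{lemma}
  \label{lem:base}
  The transmissions by Rule~1 are valid. Every $r>0$ holds
  $\blk{\varphi}{b(r)}$ before the first nonempty step of phase
  $\varphi+1$.
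\end{lemma}
\begin{proof}
  If $r$ is a skip, the sender is the root. Otherwise the sender is
  $x=r-\sigma(r)>0$. We check that $b(x)=b(r)$ and that $\sigma(x)$
  belongs to an earlier step than $\sigma(r)$. Validity then follows by
  induction on the step.

  If $r<L$, then $x$ is $r$ without its leading term, and both claims
  hold. Let $r$ be in cell $z\geq 1$. Then $x$ is in cell $\pi(z)$ and
  $x\equiv r\pmod L$. This gives $b(x)=b(r)$ if $L\nmid r$. If
  $L\mid r$, then $z>u$ and $b(x)=\pi(z)L=b(r)$. If $\pi(z)=0$, then
  $\sigma(x)$ is a level skip. If $\pi(z)\neq 0$, then
  $\sigma(x)=\pi(z)L$, and $\pi(z)$ lies in an earlier part than
  $z-\pi(z)$. In both cases $\sigma(x)$ is used before $\sigma(r)$.

  For the deadline, only the shared round matters. If $g=1$, step $0$
  is empty. If $g\geq 2$, step $Q$ has only late skips, and along these
  the baseblock arrives one phase early.
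\end{proof}

\begin{lemma}
  \label{lem:levels}
  The transmissions by Rule~2 are valid. In phase $\varphi+1$:
  \begin{enumerate}
  \item[(a)] after step $j\leq d$, every $r>0$ holds $\blk{\varphi}{s}$
    for all level-$j$ skips $s\leq r$;
  \item[(b)] before step $d+1$, every processor in a cell $z\geq 1$
    holds $\blk{\varphi}{b(zL)}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We show by induction on $j=0,\ldots,d+1$ that every $r\geq L_j$ holds
  $\blk{\varphi}{b([r]_j)}$ before every nonempty step $j'\geq j$ of
  phase $\varphi+1$. The case $j=0$ is Lemma~\ref{lem:base}, and the
  case $j=d+1$ is (b).

  Assume the statement for some $j\leq d$. If step $j$ is empty, then
  $L_{j+1}=L_j$ and there is nothing to prove. Otherwise,
  by~\eqref{eq:tree}, Rule~2 applies to $r$ and a level-$j$ skip $s$
  exactly when $r-s\geq L_j$. The sender then holds the required block
  by the hypothesis.

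  The multiples $v$ of $L_j$ with $r-L_{j+1}<v\leq r$ are $[r]_j$ and
  the numbers $[r]_j-s$ for the level-$j$ skips $s$. Hence, after step
  $j$, processor $r$ holds $\blk{\varphi}{b(v)}$ for every positive $v$
  among them. For $r\geq L_{j+1}$, the choice $v=[r]_{j+1}$ completes
  the induction step. For a level-$j$ skip $s\leq r$, choose the largest
  $v\leq r$ with $v\equiv s\pmod{L_{j+1}}$. Then $v\geq s>0$ and
  $b(v)=s$, which proves (a).
\end{proof}

\begin{lemma}
  \label{lem:wrap}
  The transmissions by Rule~3 are valid. They bring $\blk{\varphi}{s}$
  to $r>0$ for every level skip $s>r$.
\end{lemma}
\begin{proof}
  The sender is $r+p-s>p-L\geq L$, so Lemma~\ref{lem:levels}(a) applies
  to it for all level skips. Rule~3 asks for a block $\blk{\varphi}{s'}$
  with $s'$ of level $j-1$ in step $j$ of phase $\varphi+1$, or with
  $s'$ of level $d$ in phase $\varphi+2$. Both are available.

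  Fix $r$ and $i\leq k$. The levels $j$ with $r<iL_j<L_{j+1}$, if there
  are any, form an interval $j_0,\ldots,d$. The skips $iL_j$ with
  $j>j_0$ deliver the types $iL_{j_0},\ldots,iL_{d-1}$, and the skip
  $iL_{j_0}$ delivers the type $iL_d$.
\end{proof}

\begin{lemma}
  \label{lem:top}
  The transmissions by Rules~4 and~5 are valid. For $1\leq c\leq u$,
  every processor holds $\blk{\varphi}{cL}$ by the end of phase
  $\varphi+2$, except that processors in late cells may receive
  $\blk{\varphi}{L}$ in phase $\varphi+3$. Those that send
  $\blk{\varphi}{cL}$ in phase $\varphi+2$ or $\varphi+3$ hold it by the
  end of the preceding phase.
\end{lemma}
\begin{proof}
  \emph{Phase $\varphi+1$.} Here Rule~4 has the block sent from cell
  $c$, which holds it by Lemma~\ref{lem:levels}(b). We claim:
  \begin{quote}
    $(*)$ At the end of this phase, every processor in a cell $z$ with
    $c\leq z\leq c+u$ holds $\blk{\varphi}{cL}$, except possibly when
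    $c=1$ and $z\in D$.
  \end{quote}
  Let $r$ be in such a cell $z>c$, and consider the skip $(z-c)L$. If
  it differs from $\sigma(r)$, Rule~4 delivers the block. If it equals
  $\sigma(r)$, then $\pi(z)=c\geq 1$. So either $z\in D$ and $c=1$, or
  $z>u$ and $b(zL)=cL$. In the latter case
  Lemma~\ref{lem:levels}(b) applies. This proves $(*)$.

  \emph{Phase $\varphi+2$, cells $z>c+u$.} Since $z<2u$, the number
  $(z-c-u)L$ is a top skip. It leads from cell $c+u$ to cell $z$. Cell
  $c+u$ is not a parent, so Rule~4 applies and asks for our block. That
  cell is not late either, so it holds the block by $(*)$.

  \emph{Phase $\varphi+2$, cells $z<c$.} Let $r>0$ be in cell $z$, and
  disregard Line~\ref{line:swap} for the moment. Rule~5 asks for the
  block along the skip $iL$ with $i=u+z+1-c$, where $z<i\leq u$. The
  sender is $x=r+p-iL$. From $zL\leq r<(z+1)L$ and
  $(u+1)L\leq p\leq 2uL$ we get
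  \[
    cL\leq x<(c+u)L .
  \]
  By $(*)$, the sender holds the block unless $c=1$ and its cell $y$ is
  late. In that case $z=0$ and $x=r+p-uL$, which is exactly when
  Line~\ref{line:swap} exchanges the types $L$ and $2L$. Then $x$ sends
  type $2L$, which it holds by $(*)$ since $3\leq y\leq u$. Type $L$ is
  sent by $x+L$, which holds it by $(*)$ since its cell $y+1\leq u+1$
  is not late.

  \emph{Phase $\varphi+3$.} It remains to bring type $L$ to the late
  cells $z$. Processor $zL$ got it from processor $L$ in phase
  $\varphi+1$ by Rule~4. For every other $r$ in the cell,
  $\sigma(r)=(z-1)L$, so the skip $zL$ falls under the case $y=0$ of
  Rule~4. This case arises nowhere else. The sender is in cell $0$ and
  received the block in phase $\varphi+2$.
\end{proof}

Every non-root processor thus receives all $kQ$ types. It has $kQ$
incoming skips, and each of them carries one fixed type with a fixed
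phase offset. Therefore it receives every block exactly once. Its
schedules are two arrays with one entry per skip, where an entry
consists of a type and an offset.

\begin{lemma}
  \label{lem:time}
  From $p$, $k$ and its rank, a processor can compute both arrays in
  $O(kq)$ steps.
\end{lemma}
\begin{proof}
  Processor $x$ computes the parameters and the skips. If $x>0$, it also
  computes $\sigma(x)$ and a table of the values $b([x]_j)$ for all $j$
  with $[x]_j>0$. The table takes $O(q)$ steps for $j=d+1,\ldots,0$:
  for $j\leq d$ the entry is $[x]_j\bmod L_{j+1}$ if this is nonzero,
  and otherwise it equals the entry for $j+1$. Each array entry now
  takes $O(1)$ steps, as follows.

  For the receive array, only Rule~2 needs comment. Let $v=[x-s]_j$. If
  $L_{j+1}\nmid v$, then $b(v)=v\bmod L_{j+1}$. Otherwise
  $v=[x]_{j+1}$, and $b(v)$ is in the table.

  For the send array, let $r=(x+s)\bmod p\neq 0$. Whether $s=\sigma(r)$
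  is decided by~\eqref{eq:tree} for a level skip, and by evaluating
  $\pi$ for a top skip. Under Rule~1 the type is $s$ if $x=0$, and
  $b(x)$ otherwise. Under Rule~2 it is $b([x]_j)$. The other rules are
  explicit in $r$ and $s$.
\end{proof}

\subsection{An example}

For $k=2$ and $p=13$ we get $d=0$, $g=L=2$, $u=5$ and $Q=3$. The rounds
cycle through the skip sets $\{1,8\}$, $\{2,4\}$ and $\{6,10\}$.
Table~\ref{tab:p13} shows the receive schedules. Cell $4$, with
processors $8$ and $9$, is late. Cell $6$ contains only processor $12$
and has parent $1$. Each column lists each of the six types once.

\begin{table}[ht]
  \centering
  \caption{Receive schedules for $k=2$ and $p=13$. An entry $t_a$ means
    that block $\blk{\varphi-a}{t}$ is received in phase $\varphi$.
    Vertical lines separate the cells.}
  \label{tab:p13}
  \medskip
  \small
  $\begin{array}{cc|c|cc|cc|cc|cc|cc|c}
    \toprule
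    \text{Step}&\text{Skip}&r=1&2&3&4&5&6&7&8&9&10&11&12\\
    \midrule
    0&1 &1_0 &1_1 &2_1 &1_1 &4_1 &1_1 &6_1 &1_1 &8_1 &1_1 &10_1&1_1\\
    1&2 &10_2&2_0 &1_0 &2_1 &2_1 &4_1 &4_1 &6_1 &6_1 &8_1 &8_1 &10_1\\
    1&4 &8_2 &10_2&10_2&4_0 &1_0 &2_1 &2_1 &4_1 &4_1 &6_1 &6_1 &8_1\\
    2&6 &6_2 &8_2 &8_2 &10_2&10_2&6_0 &1_0 &2_1 &1_0 &4_1 &4_1 &6_1\\
    2&10&2_2 &4_2 &4_2 &6_2 &6_2 &8_2 &8_2 &10_2&10_2&10_0&1_0 &2_0\\
    3&8 &4_2 &6_2 &6_2 &8_2 &8_2 &10_2&10_2&8_{-1}&2_3&2_1&2_1 &4_1\\
    \bottomrule
  \end{array}$
\end{table}

\subsection{The broadcast algorithm}
\label{sec:bcast}

In the periodic schedule the root sends $k$ new blocks in every round.
Let $E=Q$ if $g=1$, and $E=Q-1$ otherwise. The blocks
$\blk{\varphi}{s}$ with $\varphi\leq 0$ are exactly those that the root
sends up to and including round $E$. We identify the $n$ data blocks
with the last $n$ of these, breaking ties within a round by skip. They
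leave the root in rounds $E-R+1,\ldots,E$, where $R=\ceiling{n/k}$. All
other blocks are dummies, and their transmissions are omitted. Running
the periodic schedule to completion would take up to three further
phases. Algorithm~\ref{alg:bcast} replaces the last two of them by four
rounds.

\begin{algorithm}[ht]
  \caption{Broadcasting $n$ blocks for $p>3k$. Dummy blocks are not
    transmitted.}
  \label{alg:bcast}
  \begin{algorithmic}[1]
    \State Run the periodic schedule from round $E-R+1$ through step $Q$
    of phase $1$. \label{line:run}
    \State Omit steps $0,\ldots,d$ of phase $2$, and run its steps
    $d+1,d+2,d+3$ in the next three rounds. \label{line:top}
    \State Fix $k$ top skips $s_1,\ldots,s_k$ that include all late
    skips. In one last round: \label{line:last}
    \Statex \quad each $r$ with $0<r<iL_d<L$ receives $\blk{0}{iL_d}$
    along $s_i$, for $i=1,\ldots,k$;
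    \Statex \quad each $r\neq zL$ in a late cell $z$ receives
    $\blk{0}{L}$ along $zL$.
  \end{algorithmic}
\end{algorithm}

To see that this is correct, consider the transmissions of blocks with
$\varphi\leq 0$ that the periodic schedule makes in phases $2$ and
later. By Algorithm~\ref{alg:recv}, they are of three kinds.
\begin{enumerate}
\item Transmissions by Rules~4 and~5 in phase $2$. By
  Lemma~\ref{lem:top}, their senders hold the blocks at the end of
  phase $1$. Line~\ref{line:top} carries them out.
\item Transmissions of $\blk{0}{iL_d}$ by Rule~3 in phase $2$, to the
  processors $r$ with $0<r<iL_d<L$. In Line~\ref{line:last} the sender
  is instead $r+p-s_i\geq L$. It holds the block by
  Lemma~\ref{lem:levels}(a).
\item Transmissions of $\blk{0}{L}$ from cell $0$ to the late cells in
  phase $3$. The senders obtain this block in Line~\ref{line:top} and
  pass it on in Line~\ref{line:last}.
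\end{enumerate}
The last two kinds have different receivers, so no edge is used twice
in the last round. Line~\ref{line:run} ends with round $2Q$. The total
number of rounds is thus
\[
  (R+2Q-E)+3+1\;\leq\;R+Q+5\;\leq\;R+q+6 .
\]

It remains to treat $k<p\leq 3k$. Here every round uses the skips
$1,\ldots,k$, and in round $t$ the root sends block $\blk{t}{i}$ to
processor $i$. For $a=0,1,2$, processor $i+ak$ sends this block in
round $t+a+1$ to those of $i+ak+1,\ldots,i+(a+1)k$ that are smaller
than $p$. Each processor thereby forwards only one type, and all
processors $r\geq i$ hold $\blk{t}{i}$ after round $t+3$. A processor
$r$ with $0<r<i$ receives the block in round $t+4$ along the skip
$s=k+r+1-i$. Since $r<s\leq k$, this edge wraps around and has no other
use. Its sender is $r+p-s\geq i$, which holds the block. This schedule
takes at most $R+4$ rounds, and its arrays have $k$ explicit entries
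each.

Together with Lemma~\ref{lem:time}, this proves our main result.

\begin{theorem}
  \label{thm:main}
  Let $k\geq 2$, $p>k$ and $q=\ceiling{\log_{k+1}p}$. In the fully
  connected, $k$-ported model, any number $n\geq 1$ of blocks can be
  broadcast among $p$ processors by a circulant schedule with at most
  \[
    \ceiling{n/k}+q+6
  \]
  rounds, which is at most seven more than the optimum over all
  schedules. The skips of a round are distinct and do not depend on the
  root, and every non-root processor receives every block exactly once.
  Each processor computes its send and receive arrays, of at most
  $k(q+1)$ entries each, in $O(kq)$ time and space without
  communication. It then needs $O(k)$ steps per round.
\end{theorem}

\subsection{The irregular allgather algorithm}

Now let every processor $j$ contribute $m_j\geq 0$ units of divisible
data, and let $m=\sum_j m_j>0$. A message of size $\ell$ takes time
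$\alpha+\beta\ell$, with $\alpha,\beta>0$, and the $k$ ports work
concurrently. We follow the reduction in~\cite{Traff22}. Each
contribution is cut into $n=kR$ equal blocks, and all $p$ broadcasts
run at once. Processor $r$ plays rank $(r-j)\bmod p$ in the broadcast
from root $j$.

All these broadcasts use the same skips in the same rounds. The blocks
that a processor sends along one skip can therefore be joined into one
message. It has at most one block per root, so its size is at most
$m/(kR)$. With $c=q+6$, the time is at most
$(R+c)(\alpha+\beta m/(kR))$. Choosing
$R=\ceiling{\sqrt{c\beta m/(k\alpha)}\,}$ gives the following.

\begin{theorem}
  \label{thm:allgather}
  Let $k\geq 2$, $p>k$ and $c=\ceiling{\log_{k+1}p}+6$. In the fully
  connected, $k$-ported model with linear communication costs, the
  irregular allgather problem on divisible data of total size $m$ can
  be solved in communication time at most
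  \[
    \beta m/k+2\sqrt{c\alpha\beta m/k}+(c+1)\alpha ,
  \]
  however the data are distributed. Computing the schedules takes
  $O(pk\log_{k+1}p)$ steps per processor.
\end{theorem}

For comparison, the processor with the smallest contribution needs time
at least $(1-1/p)\beta m/k$ just to receive its data. Each block in our
schedules travels along a spanning tree. As in~\cite{Traff24}, the
schedules can therefore be run backwards. For an associative and
commutative operator, this gives reduction to a root and irregular
reduce-scatter with the communication costs of
Theorems~\ref{thm:main} and~\ref{thm:allgather}, respectively.

\subsection{One-ported broadcast with latency}

Theorem~\ref{thm:main} is also of use with a single port. In the postal
model~\cite{BarNoyKipnis94}, a processor sends at most one block and
receives at most one block per time unit. A block sent at time $t$ is
available to its receiver at time $t+\lambda$, for an integer
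$\lambda\geq 1$. Some block first leaves the root at time $n-1$ or
later, and $\lambda$ time units multiply the number of its holders by
at most $\lambda+1$. This gives the lower bound
$n-1+\lambda\ceiling{\log_{\lambda+1}p}$. Unrestricted patterns for
this problem are studied in~\cite{Karp93}. A circulant schedule, with
one skip per time unit, is obtained by interleaving $\lambda$ copies of
the schedule of~\cite{Traff24}. It takes time
$n+\lambda\log_2p+O(\lambda)$.

We interleave $w$-ported schedules instead, where $2\leq w<p$. Divide
the blocks evenly among $h=\ceiling{(\lambda-1)/w}+1$ broadcasts.
Round $i\geq 0$ of broadcast $a$, $0\leq a<h$, uses the $w$ time units
starting at $(ih+a)w$, one for each skip. Every time unit then realizes
a cyclic shift, so no two blocks reach a processor together. Since
$hw\geq w-1+\lambda$, all blocks of a round have arrived when the next
round of the same broadcast starts. The total time is at most
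$hw(\ceiling{n/(hw)}+\ceiling{\log_{w+1}p}+6)+\lambda$, and
$hw\leq\lambda+2w$. We obtain:

\begin{theorem}
  \label{thm:postal}
  In the postal model with integer latency $\lambda\geq 2$, and for any
  integer $w$ with $2\leq w<p$, there is a circulant schedule that
  broadcasts $n$ blocks in time at most
  \[
    n+(\lambda+2w)(\ceiling{\log_{w+1}p}+8).
  \]
  For $w=\ceiling{\lambda/\ln\lambda}$ and $p>w$, this is
  $n+(1+o(1))\lambda\log_{\lambda+1}p+O(\lambda)$, where the $o(1)$
  term tends to zero as $\lambda\to\infty$, uniformly in $n$ and $p$.
\end{theorem}

\section{A Lower Bound for Circulant Schedules}

With one port, a circulant pattern costs no rounds at all. We show that
this is no longer so with three or more ports. The argument allows
arbitrary skips in every round, including repeated ones.

\begin{theorem}
  \label{thm:gap}
  Let $k\geq 3$, $q\geq 2$ and $p=1+((k+1)^q-1)/k$. Then $k$ blocks can
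  be broadcast among $p$ processors with $k$ ports in $q$ rounds, but
  not by a circulant schedule.
\end{theorem}
\begin{proof}
  Let $W=1+K+\cdots+K^{q-2}$, so that $p-1=KW+1$. For the first claim,
  proceed as follows in each of the first $q-1$ rounds. The root sends
  each block to a processor that has no block yet, and every other
  informed processor sends its block to $k$ such processors. All
  receivers are distinct, which is possible since $K^{q-1}\leq p$. Each
  block then has $W$ non-root holders and is missing at $kW+1$
  processors. In the last round the root sends block $c$ to a holder of
  block $c+1$ (cyclically), and the holders of block $c$ serve the
  other $kW$.

  Now suppose that a circulant schedule takes $q$ rounds. It needs
  $k(p-1)=K^q-1$ transmissions. Round $i=1,\ldots,q$ has at most
  $kK^{i-1}$ of them, and these bounds sum to $K^q-1$. So all bounds are
  attained, no block is sent to the root, and no processor receives a
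  block twice. In particular, before the last round $K^{q-1}-1$
  transmissions have informed $K^{q-1}-1$ non-root processors. Each of
  these holds exactly one block. In the last round they and the root use
  all $k$ skips.

  Let $S_c$ be the set of non-root holders of block $c$ before the last
  round. The sets $S_1,\ldots,S_k$ are disjoint. If the root sends block
  $c$ exactly $\rho_c$ times in the last round, then
  $K|S_c|+\rho_c=KW+1$. Hence $\rho_c\geq 1$. Since $\sum_c\rho_c=k$,
  we get $\rho_c=1$ and $|S_c|=W\geq 1$. Let $s_c$ be the skip along
  which the root sends block $c$ in that round.

  We compute in $\mathbb{Q}[X]/(X^p-1)$ and identify a set $S$ of ranks
  with $\sum_{r\in S}X^r$. Put $J=\sum_{r=0}^{p-1}X^r$ and
  $A=1+\sum_cX^{s_c}$. Every non-root processor gets block $c$ exactly
  once, so
  \begin{equation}
    \label{eq:tiling}
    S_cA=J-1-X^{s_c}.
  \end{equation}
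  Summing over $c$ gives $(1+\sum_cS_c)A=kJ-(k-1)$. At a $p$th root of
  unity the right-hand side is $kp-k+1$ or $1-k$, and never zero. Thus
  $A$ is coprime to $X^p-1$ and is invertible.

  For $c\neq c'$, equation~\eqref{eq:tiling} gives
  $(1+X^{s_{c'}})S_cA=2J-(1+X^{s_c})(1+X^{s_{c'}})$. The right-hand side
  is symmetric in $c$ and $c'$. Cancelling $A$ therefore yields
  \[
    S_c+X^{s_{c'}}S_c=S_{c'}+X^{s_c}S_{c'} .
  \]
  Since $S_c$ and $S_{c'}$ are disjoint, $S_c$ is contained in the
  translate of $S_{c'}$ by $s_c$. The two have the same size, so
  $S_c=X^{s_c}S_{c'}$. Taking $c=1$ and $c'=2,3$ gives $S_2=S_3$. But
  these sets are disjoint and nonempty, a contradiction.
\end{proof}

\section{Open Problems}

For each $k\geq 3$, the largest number of rounds that is lost by
insisting on a circulant pattern, over all $n$ and $p>k$, lies between
one and seven. We have not determined it, and we do not expect seven to
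be the answer. For $k=2$, Theorem~\ref{thm:gap} says nothing. Do
round-optimal circulant schedules exist for two ports and all $p$ and
$n$? In the postal model, Theorem~\ref{thm:postal} has the best
possible coefficient of $\log p$ only in the limit of large $\lambda$.
Can circulant schedules come within $O(\lambda)$ time units of the
optimum for every $\lambda$? Finally, we have not implemented the
schedules, and their performance on multi-ported hardware remains to be
measured.

\section{Summary}

We extended locally computable, circulant broadcast schedules from one
port to any number $k\geq 2$ of ports and any $p>k$. The schedules take
at most $\ceiling{n/k}+\ceiling{\log_{k+1}p}+6$ rounds, and each
processor finds its part in $O(k\log_{k+1}p)$ steps. Their symmetry
carries the bound over to the irregular allgather problem. For
$k\geq 3$, an additive loss against unrestricted schedules is
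unavoidable for infinitely many $p$.

\end{document}
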